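\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,natbib,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\TV}{d_{TV}}
\newcommand{\norm}[1]{\|#1\|}

\title{Sampling Exponentially Many Modes with the Vanilla Score:\\ Data-Based Initialization under Arbitrary Hard Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Langevin dynamics started at data points can sample a multimodal distribution from its vanilla score, provided the data visit the modes. We show that on a large nonparametric class, a different sampler generates the modes that the data missed, with the right weights. The target is a mixture of log-Sobolev distributions with Lipschitz score, conditioned on an \emph{arbitrary} set of constant probability. Its support may have exponentially many components, and the score is unavailable between them. Given a membership test for the support and an accurate score on it, we sample to any fixed total variation error from a number of data points that depends on neither the dimension $d$ nor the set. For fixed condition number, the running time is $d^{O(\log\log d)}$. The number of data points is exponential in a power of the condition number divided by the error, and we prove that this form of dependence is necessary. The sampler crosses the gaps in the support by borrowing the score of a nearby particle that never leaves it.
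\end{abstract}

\section{Introduction}

A score model is trained where the data are, and it can be trusted only there. For multimodal distributions this is a serious limitation. The vanilla score $\nabla\log\mu$ \citep{hyv} says almost nothing about how mass is divided between separated modes. \citet{kv} showed that samples supply the missing information: for a mixture of strongly log-concave distributions, it suffices to start Langevin dynamics at a random data point and stop early. \citet{klv} and \citet{hmrw} extended this to mixtures of distributions satisfying functional inequalities. For $K$ components and error $\epsilon$, \citet{klv} need $\tilde O(K/\epsilon^2)$ samples.

In all of these results the data choose the mode and the dynamics fill it in. The output essentially never lands in an isolated mode that the data missed. \citet{kv} asked for the largest class of distributions to which their theorem extends, and which obstructions remain. The number of modes is the evident one, and it arises as soon as the data obey hard constraints: $k$ exclusions of the form $|x_i|\ge w$ already cut the support into $2^k$ pieces.

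We remove this obstruction for every hard constraint of non-negligible probability, with no assumption on its geometry. The difficulty is that a sampler must travel between the pieces without a score to guide it. Long jumps do not help, because in high dimension they leave the typical set.

\subsection{Our Results}

\begin{assumption}\label{ass}
The base distribution $\nu$ has a smooth positive density on $\R^d$, and $\nabla\log\nu$ is $\beta$-Lipschitz. It is a mixture $\nu=\sum_{i=1}^Kp_i\nu_i$ with $p_i\ge p_*$, and each $\nu_i$ satisfies a log-Sobolev inequality with constant $1/\alpha$. We write $\kappa=\beta/\alpha\ge1$. The target is
\[ \mu=\nu(\,\cdot\mid S), \]
where $S$ is any measurable set with $\nu(S)\ge a$.
\end{assumption}

For example, the $\nu_i$ may be $\alpha$-strongly log-concave. The number $K$ refers to the base distribution. Even for $K=1$, the target can have exponentially many, or infinitely many, isolated modes. Its vanilla score $\nabla\log\mu$ is the restriction of $\nabla\log\nu$ to $S$.

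\begin{definition}\label{def:oracle}
A \emph{vanilla score oracle} reports whether a point $x$ lies in $S$. If it does, the oracle also returns $s(x)$, where $s:S\to\R^d$ is a fixed estimate of $\nabla\log\mu$.
\end{definition}

The sampler knows $\alpha,\beta,a$. It has no other access to $\nu$ or $S$, except for i.i.d.\ samples from $\mu$ that are independent of $s$. Running time counts oracle calls, arithmetic operations and random draws.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following holds under Assumption~\ref{ass}. Let $\epsilon,\tau\in(0,1/2)$ and choose an integer
\[ \Gamma\ \ge\ C\max\Big\{\kappa\log\frac{2}{a\epsilon},\ \frac1\epsilon\Big\}. \]
Let $J\ge0$ be the least integer with $\Gamma^{2^J}\ge d$, and let $N=(d\Gamma)^{C(J+1)}(a\epsilon)^{-C2^J}$. Suppose that for some $q\in[2,\infty]$,
\begin{equation}\label{eq:score}
\norm{s-\nabla\log\mu}_{L^q(\mu)}\le \tfrac14\sqrt\beta\,(2^J\Gamma)^{-4}N^{-1/q}.
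\end{equation}
There is a randomized map from $S$ to $S$, computable in time $N$ with the vanilla score oracle, which has the following property. Let $\hat\mu$ be the conditional law of its output, given $M$ i.i.d.\ samples from $\mu$, when its input is a uniformly chosen sample.
\begin{enumerate}
\item If $M\ge p_*^{-2}\exp(\Gamma^{17})+2\epsilon^{-2}\log(1/\tau)$, then $\TV(\hat\mu,\mu)\le\epsilon$ with probability at least $1-\tau$.
\item If $K=1$ and $\log(1/a)\le\Gamma^{-18}$, then $\E\,\TV(\hat\mu,\mu)\le\epsilon$ already for $M=1$.
\end{enumerate}
\end{theorem}

To read the theorem, fix $\kappa,a,p_*,\epsilon,\tau$. Then $M$ is a constant, whatever the dimension and the set, and $N=d^{O(\log\log d)}$. If $\mu$ has $2^d$ modes of equal weight, almost every output lies in a mode that contains no data point. Condition \eqref{eq:score} asks for $L^2$ error $d^{-O(\log\log d)}$. Alternatively, it allows inverse polylogarithmic error in $L^q$ for a polylogarithmic $q$.

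\begin{remark}
Other choices of parameters give further regimes. If $K=1$, $\kappa$ and $\epsilon$ are fixed, and $\nu(S)\ge1-d^{-c}$ for any fixed $c\in(0,1)$, take $\Gamma\approx d^{c/19}$. Then one sample suffices and the time is polynomial, $d^{O(\log(2/c))}$. In the other direction, suppose $S$ has only inverse polynomial probability and $\kappa,1/\epsilon,1/p_*$ are polylogarithmic. Then $M$ and $N$ are quasi-polynomial in $d$.
\end{remark}

\begin{remark}\label{rem:example}
Standard chains fail even for $\nu=N(0,I_d)$. Let $S=\{x:|x_i|\ge1/k\text{ for all }i\le k\}$. Then $\nu(S)\ge1/5$, and $S$ has $2^k$ components of equal mass. Reflected Langevin dynamics started from $M$ samples has error at least $1-M2^{-k}$ at all times. A stationary Metropolis chain with proposal $N(x,\sigma^2I)$ changes component with probability at most $\min\{5(1+\sigma^2/4)^{-d/2},\,2ke^{-2/(k\sigma)^2}\}$ per step. For $k\approx d^{1/4}$ this is $e^{-\Omega(d^{1/4})}$ for every $\sigma$.
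\end{remark}

The sample size in Theorem~\ref{thm:main} is exponential in a power of $\kappa/\epsilon$. This cannot be avoided.

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ such that the following holds. Let $\kappa\ge6$, $\epsilon\le1/16$ and $k=\lfloor c(\kappa/\epsilon)^{1/3}\rfloor$, with $2\le k\le d$. Consider any estimator that knows $S$ and the exact score on $S$, and receives at most $2^{k-2}$ samples. There is a target satisfying Assumption~\ref{ass} with $K=1$ and $a=1/5$ for which $\E\,\TV(\hat\mu,\mu)\ge2\epsilon$.
\end{theorem}

This lower bound is specific to scores. With density values on $S$, as for an explicit energy-based model, the dependence on $1/\epsilon$ becomes quasi-polynomial.

\begin{theorem}\label{thm:energy}
Suppose the oracle also returns $\mu(x)$ for $x\in S$, up to a fixed unknown factor. Then part~1 of Theorem~\ref{thm:main} holds for every integer $\Gamma\ge C\kappa\log(2/(a\epsilon))$.
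\end{theorem}

\subsection{Further Discussion}

\paragraph{The data are needed.}
Let $\Pi$ project onto a random subspace of dimension $d/2$. Take $\nu=N(0,I+3\Pi)$ and $S=\{x:\norm{\Pi x}^2>\frac23\norm x^2\}$. Then $\nu(S)=1-e^{-\Omega(d)}$, but any fixed point lies in $S$ with probability $e^{-\Omega(d)}$ over $\Pi$. Without samples, an algorithm needs exponentially many queries to find a single point of $S$, although it knows the mode of $\nu$. With one sample, Theorem~\ref{thm:main} gives polynomial time.

\paragraph{Related Experimental Work.}
Scores can be fitted to truncated data \citep{lkw}, and reflection is a common way to impose constraints on score-based samplers \citep{le}. The skipping sampler of \citet{mvz} crosses gaps in the support by extending a rejected proposal along a line. We know of no high-dimensional guarantee for these methods on arbitrary disconnected supports.

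\paragraph{Related Theoretical Work.}
The closest results are those of \citet{kv}, \citet{klv} and \citet{hmrw}. Their sample sizes grow with the number of slow modes of the target. The same holds for \citet{lsg}, who use density values and one warm start per mode. \citet{vw} sample nonconvex sets from a membership oracle and a warm start, under a Poincar\'e inequality for the set and a volume growth condition. \citet{cao} show that initializing Langevin dynamics at the training data of the score can fail. We use fresh samples.

Samples together with a membership oracle for a set of constant mass form the access model of truncated statistics. There the base distribution is parametric \citep{dgtz}, or else it is extrapolated using derivatives of high order \citep{dktz}. We assume only a Lipschitz score, and we never estimate $\nu$ globally.

Our proof borrows several ideas. Moving a random point into a large set, one coordinate at a time and using membership queries, is computational concentration of measure \citep{emm}. The transport by matching empirical samples in Theorem~\ref{thm:transport} follows \citet{bemn}, who gave an algorithmic form of the inequality of \citet{tal}. Our tail bound for it uses the Pr\'ekopa--Leindler calculation of \citet{mau}. Our idealized chain is a two-stage Gibbs sampler, like the proximal sampler \citep{lst,ccsw}. \citet{klv} also use hypercontractivity for mixtures. Our treatment of nearly bounded likelihood ratios follows composition arguments in differential privacy \citep{drv}. The new ingredient is the recursion that turns online transport into a simulation of Langevin dynamics where the score is unknown.

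\paragraph{Questions for future work.}
We do not obtain polynomial time for a general set of constant mass, although we expect this to be possible. For $S=\R^d$ the bounds of \citet{klv} are much better than ours. They tolerate a larger $L^2$ error, and they need only each component to have a Lipschitz score. It would be good to have these features for general $S$. We have not optimized the exponents. It is also open whether one can tolerate a score that is wrong on an unknown set of small constant mass, instead of unavailable on a recognizable one.

\section{Technical Overview}

\paragraph{Notation.}
By rescaling we assume $\beta=1$, so $\alpha=1/\kappa$. We write $b=\nabla\log\nu$. Let $P_t$ be the semigroup of the Langevin diffusion $dX_t=b(X_t)\,dt+\sqrt2\,dW_t$, which is reversible with respect to $\nu$. For probability measures or kernels, $A\asymp_\rho B$ means $e^{-\rho}B\le A\le e^\rho B$. In the proofs, $C$ denotes a universal constant that may change from line to line, and $\Gamma$ is large compared with all such constants.

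\paragraph{Log-Sobolev inequality.}
Our convention is $\Ent_{\nu_i}[f^2]\le\frac2\alpha\E_{\nu_i}\norm{\nabla f}^2$. Decompose $\Ent_\nu[f^2]$ into the entropy within components and the entropy between them. The second term is at most $\log(1/p_*)\E_\nu f^2$, so
\[ \Ent_\nu[f^2]\le\tfrac2\alpha\E_\nu\norm{\nabla f}^2+\log(1/p_*)\,\E_\nu f^2 . \]
By Gross's theorem \citep[Theorem 5.2.3]{bgl}, this implies
\begin{equation}\label{eq:hyper}
\norm{P_tf}_{L^q(\nu)}\le p_*^{-(1/p-1/q)}\norm f_{L^p(\nu)}\qquad\text{when }p>1,\quad q-1=e^{2\alpha t}(p-1).
\end{equation}
If $K=1$, we also have $\KL(\pi P_t\|\nu)\le e^{-2\alpha t}\KL(\pi\|\nu)$ for every $\pi$.

\subsection{Proof sketch}

\paragraph{An idealized chain.}
For $h>0$ let $u_h=P_h\mathbf 1_S$, and define a kernel on $S$ by
\begin{equation}\label{eq:Q}
Q^{(h)}(x,dx')=\int P_h(x,dy)\,\frac{P_h(y,dx')\mathbf 1_S(x')}{u_h(y)}.
\end{equation}
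It runs the \emph{unconstrained} diffusion for time $h$, and then again for time $h$ conditioned on ending in $S$. Since $\mu P_h=u_h\nu/\nu(S)$, this kernel is reversible with respect to $\mu$. The first half destroys a fraction of about $\alpha h$ of the information about the starting point. The conditioning adds back at most $\log(1/a)$. After a long run, about $\log(1/a)/(\alpha h)+\log(1/p_*)$ nats remain, whatever $S$ is. The required number of data points is roughly exponential in this quantity. So we need to implement $Q^{(h)}$ for an $h$ that does not depend on $d$.

\paragraph{The challenge.}
The unconstrained diffusion spends long stretches outside $S$. In time $t$ it moves a distance $\sqrt{td}$, so the last observed score is soon badly out of date.

\paragraph{Borrowing the score of a companion.}
Suppose we can already simulate the diffusion for time $2h$ from a typical point of $S$. We can then implement $Q^{(h)}$ by conditioning the driving noise. Conditioning Gaussian noise on an event of constant probability only requires moving it by $O(1)$ in Euclidean norm, in any dimension. This moves the path by $O(\sqrt h)$.

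Now run two particles. A \emph{companion} follows the chain $Q^{(h)}$, driven by the modified noise. A \emph{free} particle uses the original noise and copies the drift of the companion. After time $H$ their distance is at most about $(H/h)\sqrt h$. If $H\ll\sqrt h$, the copied drift is accurate because $b$ is Lipschitz. The free particle therefore simulates the unconstrained diffusion for time $H$.

\paragraph{The recursion.}
This turns a simulator for time $h$ into one for time nearly $\sqrt h$. Starting from $h\ll1/d$, where Euler steps suffice, $O(\log\log d)$ rounds reach a dimension-free time. Each round multiplies the cost by roughly a polynomial in $d$. The companion has its own companion, and only the last particle in this sequence queries the score.

Two points need care. First, conditioning amplifies the failure probability $\zeta$ of a simulator. We show that it becomes about $\sqrt\zeta$, which the recursion can just afford. Second, the companion must remain typical for $\mu$. This follows by comparison with $Q^{(h)}$, which preserves $\mu$ exactly.

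\subsection{Technical ingredient: conditioning Gaussian noise online}

The noise must be modified causally, so that the drift of the free particle does not depend on its future noise. A \emph{seed} is a sequence $\chi=(\chi_1,\dots,\chi_D)$ of pairs $\chi_i=(g_i,\omega_i)$. Here $g_i\in\R$, and $\omega_i$ is a sequence of auxiliary numbers in $[0,1]$. The seed is \emph{fresh} if all these variables are independent, the $g_i$ are standard Gaussian, and the auxiliary numbers are uniform.

\begin{theorem}\label{thm:transport}
Let $E$ be a set of seeds that contains a fresh seed with probability $v>0$, and let $\zeta\in(0,1)$. There is a procedure that maps a fresh seed $\chi$ to a seed $\chi'$, where $\chi'_i$ depends only on $\chi_1,\dots,\chi_i$. It makes at most $2D^{10}/\zeta$ membership tests for $E$, and it may declare an abort. It can be coupled with a seed $\chi^\circ$, distributed as a fresh seed conditioned on $E$, so that with probability at least $1-C\zeta/v$:
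\[ \text{it does not abort},\qquad \chi'=\chi^\circ,\qquad \norm{g'-g}\le9\sqrt{\log(1/\zeta)} . \]
\end{theorem}

\appendix

\section{Organization of Appendix}
Appendix~\ref{app:prelim} fixes the parameters and proves a Girsanov estimate. Appendix~\ref{app:transport} proves Theorem~\ref{thm:transport}. Appendix~\ref{app:sampler} defines the sampler, and Appendix~\ref{app:sim} analyzes the recursion. Appendix~\ref{app:ideal} analyzes the idealized chain. Appendices~\ref{app:main}, \ref{app:energy} and~\ref{app:lower} prove Theorems~\ref{thm:main}, \ref{thm:energy} and~\ref{thm:lower}. The condition $\Gamma\ge C/\epsilon$ is used only in Appendix~\ref{app:main}.

\section{Preliminaries}\label{app:prelim}

\subsection{Parameters}
Level $0$ is the coarsest and level $J$ the finest. For $0\le j\le J$ put $G_j=2^j\Gamma$, $A_j=\Gamma^{2^j}$, and
\begin{gather*}
h_j=G_j^{-12}A_j^{-1},\qquad \Delta_j=G_j^{-4},\qquad \rho_j=G_j^{-3}\sqrt{h_j},\qquad n_j=G_j^3/h_j,\\
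\zeta_j=A_j^{-40(j+1)}(a\epsilon)^{2^{j+2}-2},\qquad \lambda_j=\log(1/\zeta_j).
\end{gather*}
At level $j$ we will simulate for time $2h_j$, with drift error $\Delta_j$ and failure probability $\zeta_j$. Write $Q_j=Q^{(h_j)}$ and $u_j=u_{h_j}$. The time step is $\delta=h_J$. Direct calculation, using $\log(1/(a\epsilon))\le\Gamma$, gives
\begin{gather}
G_j\le A_j,\qquad d\le A_J\le(d\Gamma)^2,\qquad n_j\le A_j^{16},\qquad \lambda_j\le G_j^2/100,\label{eq:p1}\\
B_j:=h_j/h_{j+1}=2^{12}A_j,\qquad B_j\sqrt{h_{j+1}}=64\,G_j^{-6},\label{eq:p2}\\
\sqrt{\zeta_j}/a\le\epsilon A_j^{-20},\qquad \sqrt{\zeta_{j+1}}/a\le A_j^{-40}\zeta_j.\label{eq:p3}
\end{gather}

\subsection{Concentration}
Smoothness gives $\nu(x+w)\ge\nu(x)e^{\langle w,b(x)\rangle-\norm w^2/2}$. Integrating over $x$ yields $\E_\nu e^{\langle w,b\rangle}\le e^{\norm w^2/2}$, and hence $\E_\nu\norm b^2\le d$. Averaging over $w\sim N(0,I/2)$ gives $\E_\nu e^{\norm b^2/4}\le2^{d/2}$. By Markov's inequality, and by Doob's inequality for Brownian motion,
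\begin{equation}\label{eq:tails}
\nu\big(\norm b^2>2d+4r\big)\le e^{-r},\qquad \P\Big(\sup_{t\le\delta}\norm{W_t}^2>\delta(2d+4r)\Big)\le e^{-r}.
\end{equation}
From now on, replace $s$ by its projection onto the ball of radius $\sqrt{d/\delta}$. By \eqref{eq:tails} with $r=3\lambda_J$, the vector $b$ lies in this ball except on a set of $\mu$-measure $\zeta_J^2$. Where it does, the projection does not increase the error. Since $N\ge3/\zeta_J$, condition \eqref{eq:score} implies
\begin{equation}\label{eq:score2}
\mu\big(\norm{s-b}>\Delta_J/4\big)\le\zeta_J/2.
\end{equation}

\subsection{Girsanov's theorem}
Group the Gaussian parts of a seed of length $nd$ into vectors $g^{(0)},\dots,g^{(n-1)}\in\R^d$. Let $\omega$ denote all its auxiliary parts. We consider processes
\begin{equation}\label{eq:sim}
X_0=x,\qquad X_{k+1}=X_k+\delta\hat s_k+\sqrt{2\delta}\,g^{(k)}\quad(0\le k<n),
\end{equation}
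where $\norm{\hat s_k}\le\sqrt{d/\delta}$, and $\hat s_k$ is a function of $x$ and $\chi_1,\dots,\chi_{kd}$.

For a fresh seed, realize the $\sqrt\delta g^{(k)}$ as increments of a Brownian motion $W$ independent of $\omega$. Interpolate by $X(t)=X_k+(t-k\delta)\hat s_k+\sqrt2(W_t-W_{k\delta})$. By \eqref{eq:tails} and \eqref{eq:p1}, for each $k$, with probability at least $1-\zeta_J^2$,
\begin{equation}\label{eq:interp}
\sup_{k\delta\le t\le(k+1)\delta}\norm{X(t)-X_k}\le\sqrt{d\delta}+\sqrt{2\delta(2d+8\lambda_J)}\le CG_J^{-5}\le\Delta_J/4 .
\end{equation}

\begin{lemma}\label{lem:girsanov}
Consider \eqref{eq:sim} with a fixed $x$, a fresh seed and $n\delta\le2h_j$. Let $z=\P(\max_{k<n}\norm{\hat s_k-b(X_k)}>\Delta_j)$. Let $L$ be the joint law of $\omega$ and an independent Langevin diffusion from $x$, observed at times $0,\delta,\dots,n\delta$. Then the law of $(\omega,X_0,\dots,X_n)$ is within total variation $z+3\zeta_j$ of a probability measure $\tilde L\asymp_{\rho_j}L$.
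\end{lemma}

\begin{proof}
Use the filtration generated by $W$, with $\omega$ revealed at time $0$. Put $e_t=\hat s_{\lfloor t/\delta\rfloor}-b(X(t))$ and $\bar e_t=e_t\mathbf 1\{\norm{e_t}\le2\Delta_j\}$. Let $U_t=-\frac1{\sqrt2}\int_0^t\langle\bar e_r,dW_r\rangle$ and $Z_t=\exp(U_t-\frac12\langle U\rangle_t)$. Let $\sigma$ be the first time that $|\log Z_t|=\rho_j$, or $n\delta$ if there is none. We have $\langle U\rangle_{n\delta}\le4\Delta_j^2h_j=4\rho_j^2/G_j^2$. So $\sigma<n\delta$ forces $\sup_t|U_t|\ge\rho_j/2$, which has probability at most $2e^{-G_j^2/32}\le2\zeta_j$.

Let $X^*$ solve $dX^*=(b(X^*)+\bar e_t\mathbf 1_{t<\sigma})dt+\sqrt2\,dW$ from $x$. Under $Z_\sigma\cdot\P$, Girsanov's theorem shows that $X^*$ is a Langevin diffusion independent of $\omega$, and the law of $\omega$ is unchanged. Since $|\log Z_\sigma|\le\rho_j$, the $\P$-law $\tilde L$ of $(\omega,(X^*(k\delta))_k)$ satisfies $\tilde L\asymp_{\rho_j}L$.

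By pathwise uniqueness, $X^*=X$ on the event that $\sigma=n\delta$ and $\bar e\equiv e$. By \eqref{eq:interp} and $n\le1/\delta\le1/\zeta_J$, we have $\bar e\equiv e$ except with probability $z+\zeta_J$.
\end{proof}

\section{Conditioning Gaussian Noise Online}\label{app:transport}

\begin{proof}[Proof of Theorem~\ref{thm:transport}]
Let $m=D^4$. At coordinate $i$, the procedure does the following, with randomness taken from $\omega_i$.
\begin{enumerate}
\item Complete the prefix $\chi'_1,\dots,\chi'_{i-1}$ with fresh coordinates, repeating until the completed seed lies in $E$. Keep its $i$th coordinate. Do this $m$ times independently, to obtain $m$ candidates.
\item Draw $m-1$ standard Gaussians. Let $r$ be the rank of $g_i$ among these and itself.
\item Let $\chi'_i$ be the candidate whose Gaussian part has rank $r$.
\end{enumerate}
If a loop in step 1 needs more than $\lceil mD/\zeta\rceil$ trials, declare an abort and copy the rest of the input to the output. We first analyze the procedure without this cap, and take its output as $\chi^\circ$.

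\emph{The law.} Let $v_i$ be the probability that a fresh completion of $\chi'_1,\dots,\chi'_i$ lies in $E$. Thus $v_0=v$ and $v_D=1$. The rank $r$ is uniform and independent of the candidates. So, given the past, $\chi'_i$ has the law of one candidate, whose density is $v_i/v_{i-1}$ with respect to a fresh coordinate. Hence the output is a fresh seed conditioned on $E$. In particular $\E[1/v_i]\le1/v$.

\emph{The cap.} A given loop needs more than $T$ trials with probability $\E(1-v_{i-1})^T\le\E[1/(Tv_{i-1})]\le1/(Tv)$. There are $mD$ loops, so the cap is reached with probability at most $\zeta/v$.

\emph{The displacement.} Let $\gamma$ and $\Phi$ be the standard Gaussian density and distribution function. Given the past, let $f\gamma$ be the density of $g'_i$ and $F$ its distribution function. Put $R=\Phi^{-1}\circ F$ and $g''_i=R(g'_i)$. On the interval where $0<F<1$, the map $R$ is nondecreasing and locally absolutely continuous, with $\gamma(R)R'=f\gamma$. Apply Jensen's inequality to the auxiliary part of $\chi'_i$, and then use $\sqrt{R'}\le(1+R')/2$:
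\begin{align*}
\E\Big[e^{(g'_i-g''_i)^2/8}\sqrt{v_{i-1}/v_i}\ \Big|\ \text{past}\Big]
&\le\int e^{(t-R(t))^2/8}\sqrt{f(t)}\,\gamma(t)\,dt\\
&=\int\gamma\Big(\frac{t+R(t)}2\Big)\sqrt{R'(t)}\,dt\ \le\ 1 .
\end{align*}
Iterating over $i$ gives $\E e^{\norm{g'-g''}^2/8}\le v^{-1/2}$.

The map $R$ turns the Gaussian parts of the candidates into i.i.d.\ standard Gaussians and preserves their order. So $g_i$ and $g''_i$ are the $r$th order statistics of two independent standard Gaussian samples of size $m$. The rank $r$ is uniform and independent of both sorted samples. This description does not depend on the past, so the differences $V_i=g_i-g''_i$ are i.i.d. If $F_m,F'_m$ are the two empirical distribution functions, then
\[ \E|V_i|=\E\int|F_m-F'_m|\le\int\sqrt{2\Phi(1-\Phi)/m}\le Cm^{-1/2}. \]
Both $g_i$ and $g''_i$ are standard Gaussian, so $\E e^{V_i^2/12}\le\E e^{g_i^2/3}=\sqrt3$. By $e^y\le1+ye^y$ and Cauchy--Schwarz,
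\[ \E e^{V_i^2/32}\le1+(\E|V_i|)^{1/2}\big(\E|V_i|^3e^{V_i^2/16}\big)^{1/2}\le1+C/D. \]
Thus $\E e^{\norm{g-g''}^2/32}\le C$. Markov's inequality for the two exponential moments gives $\norm{g-g'}\le(\sqrt8+\sqrt{32})\sqrt{\log(1/\zeta)}$, except with probability $C\zeta/v$.
\end{proof}

\section{The Sampler}\label{app:sampler}

For each level $j$ we define a \emph{simulator} and a \emph{step}. Each takes a point $x\in S$ and a seed of length $2dh_j/\delta$. The simulator is a process of the form \eqref{eq:sim} with $n=2h_j/\delta$, and it may leave $S$. The step always returns a point of $S$. The definitions proceed from level $J$ down to level $0$.

\paragraph{The simulator at level $J$.} Here $n=2$. Set $\hat s_0=\hat s_1=s(x)$.

\paragraph{The step at level $j$.} Keep the first half of the input seed. Given $x$ and this half, let $E$ be the set of second halves for which the level-$j$ simulator ends in $S$. Apply Theorem~\ref{thm:transport} to the second half of the input, with this $E$ and $\zeta=\zeta_j$. Run the level-$j$ simulator from $x$ on the resulting seed, and call this the \emph{main run}. Return its endpoint if that lies in $S$, and return $x$ otherwise. Let $\hat Q_j$ be the resulting Markov kernel when the input seed is fresh.

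\paragraph{The simulator at level $j<J$.} Split the seed into $B_j$ consecutive blocks. Starting from $x$, perform $B_j$ successive level-$(j+1)$ steps, one on each block. Concatenate their main runs to obtain the \emph{companion} path $X'_k$, with drifts $\hat s_k$. Define $X_k$ by \eqref{eq:sim}, using these drifts and the \emph{unmodified} seed.

\medskip
The procedure of Theorem~\ref{thm:transport} is causal. So, by induction, $\hat s_k$ depends only on $x$ and $\chi_1,\dots,\chi_{kd}$, as \eqref{eq:sim} requires. Every drift is a value of $s$ at a point of $S$.

\paragraph{The sampler.} Starting from its input point, apply $n_J$ steps of level $J$, then $n_{J-1}$ steps of level $J-1$, and so on down to level $0$. All these steps use independent fresh seeds.

\paragraph{Running time.} Auxiliary numbers are generated only when needed, and are stored so that a prefix can be rerun. A membership test for $E$ is one run of the simulator. So a level-$j$ step costs at most $(d/\delta)^{C}/\zeta_j$ runs of the level-$j$ simulator. For $j<J$, such a run costs $B_j\le1/\delta$ steps of level $j+1$. Since $\zeta_{j+1}\le\zeta_j^2$ and $1/\delta\le A_J^{13}$, the total cost is at most $(d/\delta)^{C(J+1)}\zeta_J^{-C}$. By \eqref{eq:p1}, this is at most $N$ when the constant in Theorem~\ref{thm:main} is large enough.

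\section{Analysis of the Simulators}\label{app:sim}

A run of the level-$j$ simulator is \emph{accurate} if $\max_{k<n}\norm{\hat s_k-b(X_k)}\le\Delta_j$. A level-$j$ step is \emph{good} if there is no abort, its main run is accurate, and the Gaussian part of the seed moves by at most $9\sqrt{\lambda_j}$.

\begin{proposition}\label{prop:accurate}
For every $j$, the level-$j$ simulator with $x\sim\mu$ and a fresh seed is accurate with probability at least $1-\zeta_j$.
\end{proposition}

The proof is by induction and uses the following lemma.

\begin{lemma}[One step]\label{lem:step}
Suppose the conclusion of Proposition~\ref{prop:accurate} holds at level $j$. Let $\xi_j=C\sqrt{\zeta_j}/a$ for a suitable universal $C$.
\begin{enumerate}
\item A level-$j$ step from $x\sim\mu$ with a fresh seed is good with probability at least $1-\xi_j$.
\item There is a Markov kernel $\tilde Q_j\asymp_{3\rho_j}Q_j$ with $\int\TV(\hat Q_j(x,\cdot),\tilde Q_j(x,\cdot))\,\mu(dx)\le\xi_j$.
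\end{enumerate}
\end{lemma}

\begin{proof}
Drop the subscript $j$ and put $\theta=\sqrt\zeta$. Consider the simulator with $x\sim\mu$ and a fresh seed. Let $\F$ be generated by $x$ and the first half of the seed, and let $Y$ be the midpoint of the run. Write $\hat P_x$ for the law of $Y$ given $x$, and $\hat P_\F$ for the law of the endpoint given $\F$. Put $z=\P(\text{not accurate}\mid\F)+3\zeta$, so that $\E z\le4\zeta$.

Apply Lemma~\ref{lem:girsanov} to the first half given $x$, and to the second half given $\F$. We obtain probability measures $\tilde P_x\asymp_\rho P_h(x,\cdot)$ and $\tilde P_\F\asymp_\rho P_h(Y,\cdot)$ with
\[ \E\,\TV(\hat P_x,\tilde P_x)\le4\zeta,\qquad \TV(\hat P_\F,\tilde P_\F)\le z. \]
Since $\mu P_h\le u\nu/a$, we have $\P(u(Y)<\theta)\le4\zeta+2\theta/a$. Also $\P(z>\theta/4)\le16\theta$. So the event $\mathcal G=\{u(Y)\ge\theta,\ z\le\theta/4\}\in\F$ fails with probability at most $C\theta/a$. On $\mathcal G$,
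\[ \tilde P_\F(S)\ge\theta/2,\qquad v:=\hat P_\F(S)\ge\theta/4 . \]
Here $v$ is the probability of the set $E$ used by the step.

Condition on $\F$, on the event $\mathcal G$. The conclusion of Theorem~\ref{thm:transport} fails with probability at most $C\zeta/v\le C\theta$. The run conditioned on $E$ is inaccurate with probability at most $z/v\le4z/\theta$. Taking expectations proves part~1.

For part~2, note that $\tilde P_\F(\cdot\mid S)\asymp_{2\rho}P_h(Y,\cdot\mid S)$. On $\mathcal G$, the conditional law of the output of the step is within $C\theta$ of $\hat P_\F(\cdot\mid S)$, and
\[ \TV\big(\hat P_\F(\cdot\mid S),\tilde P_\F(\cdot\mid S)\big)\le 2z/\tilde P_\F(S)\le4z/\theta . \]
Let $T_{x,y}$ be the conditional expectation of $\tilde P_\F(\cdot\mid S)$ given $x$ and $Y=y$. We may choose a version with $T_{x,y}\asymp_{2\rho}P_h(y,\cdot\mid S)$ for all $x,y$. The preceding bounds show that $\hat Q(x,\cdot)$ is within $C\theta/a$ of $\int\hat P_x(dy)T_{x,y}$, on average over $x\sim\mu$. So $\tilde Q(x,\cdot)=\int\tilde P_x(dy)T_{x,y}$ satisfies the total variation bound. By \eqref{eq:Q}, it also satisfies $\tilde Q\asymp_{3\rho}Q$.
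\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:accurate}]
At level $J$, the drift error is at most $\norm{s(x)-b(x)}+\norm{X_1-x}$. The claim follows from \eqref{eq:score2} and \eqref{eq:interp}.

Now let $j<J$ and assume the claim at level $j+1$. The starting points of the $B_j$ steps of the companion form a Markov chain with kernel $\hat Q_{j+1}$ and initial law $\mu$. By \eqref{eq:p2}, $3\rho_{j+1}B_j\le1$. Since $Q_{j+1}$ preserves $\mu$, it follows that $\mu\tilde Q_{j+1}^r\le e\,\mu$ for $r\le B_j$. Now use part~2 of Lemma~\ref{lem:step} in the identity
\[ \mu\hat Q^r-\mu\tilde Q^r=\sum_{l<r}\mu\tilde Q^l(\hat Q-\tilde Q)\hat Q^{r-l-1}. \]
This gives $\TV(\mu\hat Q_{j+1}^r,\mu\tilde Q_{j+1}^r)\le eB_j\xi_{j+1}$. By part~1 and a union bound, all $B_j$ steps are good except with probability
\[ B_j(e+eB_j)\xi_{j+1}\le CA_j^2\sqrt{\zeta_{j+1}}/a\le\zeta_j, \]
where we used \eqref{eq:p3}.

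Suppose all the steps are good. Then each main run starts where the previous one ended. The paths $X$ and $X'$ have the same start and the same drifts, so
\[ X_k-X'_k=\sqrt{2\delta}\sum_{l<k}\big(g^{(l)}-g'^{(l)}\big). \]
In each block at most $h_{j+1}/\delta$ terms are nonzero. By Cauchy--Schwarz, a block, or any initial part of it, contributes at most $9\sqrt{2h_{j+1}\lambda_{j+1}}$ in norm. By \eqref{eq:p1} and \eqref{eq:p2},
\[ \norm{X_k-X'_k}\le9B_j\sqrt{2h_{j+1}\lambda_{j+1}}\le CG_j^{-5}\le\Delta_j/2 . \]
Since $b$ is $1$-Lipschitz, $\norm{\hat s_k-b(X_k)}\le\Delta_{j+1}+\Delta_j/2\le\Delta_j$.
\end{proof}

\section{Analysis of the Idealized Chain}\label{app:ideal}

The next lemma allows extra kernels between the idealized steps. This is needed only for Theorem~\ref{thm:energy}.

\begin{lemma}\label{lem:cover}
Let $\mathsf T$ be the composition of a finite sequence of $\mu$-preserving Markov kernels on $S$. Suppose the sequence has a subsequence made of $n_J$ copies of $Q_J$, then $n_{J-1}$ copies of $Q_{J-1}$, and so on down to $Q_0$.
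\begin{enumerate}
\item If $x_1,\dots,x_M$ are i.i.d.\ from $\mu$ and $M\ge p_*^{-2}e^{\Gamma^{17}}$, then $\E\,\TV\big(\frac1M\sum_i\mathsf T(x_i,\cdot),\mu\big)\le\epsilon/4$.
\item If $K=1$ and $\log(1/a)\le\Gamma^{-18}$, then $\int\TV(\mathsf T(x,\cdot),\mu)\,\mu(dx)\le1/\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Number the kernels of the subsequence $1,\dots,n$, and let $j(k)$ be the level of the $k$th. Put $w_k=\exp(-2\alpha\sum_{l>k}h_{j(l)})$. Recall that $\alpha\ge1/\Gamma$ and $n_jh_j=G_j^3$. Thus $w_1\le e^{-G_J^2}\le\zeta_J^{100}$. If $j(k)=j\ge1$, then $w_k\le e^{-2G_{j-1}^2}\le\zeta_j^{50}$. The $w_k$ at level $0$ sum to at most $\kappa/h_0\le\Gamma^{14}$. By \eqref{eq:p1},
\begin{equation}\label{eq:w}
\sum_kw_k\le\sum_kw_k\lambda_{j(k)}\le\Gamma^{16}.
\end{equation}

\emph{Initialization.} Let $H=\int\KL(P_\delta(x,\cdot)\|\nu)\,\mu(dx)$, and let $\phi_x$ be the density of $N(x,2\delta I)$. For $x\sim\nu$ and $Y\sim P_\delta(x,\cdot)$,
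\[ aH\le\E\KL(P_\delta(x,\cdot)\|\phi_x)+\E\log\phi_x(Y)-\E\log\nu(Y). \]
By Girsanov's theorem and stationarity, the first term is at most $\frac\delta4\E_\nu\norm b^2\le\delta d/4$. The second is at most $-\frac d2\log(4\pi\delta)$. The third is the differential entropy of $\nu$. It is at most $\log K+\frac d2\log(2\pi e\kappa)$, because each $\nu_i$ has covariance at most $\kappa I$. Therefore
\begin{equation}\label{eq:H}
H\le(\log K+A_J^3)/a .
\end{equation}

\emph{Part 1.} Let $R=(H+1)/\zeta_J$. Kill the chain if the midpoint $y$ of step $k$ has $u_{j(k)}(y)<\zeta_{j(k)}$, for any $k$. Also kill it if the midpoint $y$ of step $1$, started at $x'$, has $\frac{dP_\delta(x',\cdot)}{d\nu}(y)>e^R$. The positive part of a log-likelihood ratio has mean at most the KL divergence plus one. So, from $\mu$, the chain is killed with probability at most $\zeta_J+\sum_jn_j\zeta_j/a\le\epsilon/8$.

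Fix a starting point. We follow the density of the surviving mass with respect to $\nu$, and all norms are taken in $L^q(\nu)$. Put $q_k=1+w_k$, so that $q_n=2$.
\begin{itemize}
\item At the midpoint of step $1$, the density is at most $e^R$ and has integral at most $1$. Its $L^{q_1}$ norm is thus at most $e^{w_1R}\le e\sqrt K$, by \eqref{eq:H}.
\item The first half of step $k\ge2$ maps $L^{q_{k-1}}$ to $L^{q_k}$ with norm at most $p_*^{-(1/q_{k-1}-1/q_k)}$, by \eqref{eq:hyper}.
\item The second half of step $k$ maps $f$ to $f'=\mathbf 1_SP_h(f\mathbf 1_{u\ge\zeta}/u)$, where $h,u,\zeta$ belong to level $j(k)$. By Jensen's inequality and reversibility,
\[ \int(f')^q\,d\nu\le\int_{u\ge\zeta}(f/u)^q\,u\,d\nu\le\zeta^{1-q}\int f^q\,d\nu . \]
So the $L^{q_k}$ norm grows by a factor of at most $e^{w_k\lambda_{j(k)}}$.
\item A $\mu$-preserving kernel does not increase any $L^q$ norm of a density supported on $S$.
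\end{itemize}
Multiply these bounds, and use \eqref{eq:w} and $K\le1/p_*$. The final surviving density $f_x$ from any start $x$ satisfies $\norm{f_x}_2^2\le p_*^{-2}e^{2+2\Gamma^{16}}$. With $\bar f=\int f_x\,\mu(dx)$, independence gives
\[ \E\Big\|\frac1M\sum_if_{x_i}-\bar f\Big\|_1\le\sup_x\norm{f_x}_2/\sqrt M\le e^{-\Gamma}\le\epsilon/4 . \]
Since $\mu\mathsf T=\mu$, restoring the killed mass on both sides bounds the expected total variation by $\frac12(\frac\epsilon4+\frac\epsilon8+\frac\epsilon8)=\frac\epsilon4$.

\emph{Part 2.} Start from $x\sim\mu$, and let $I_k$ be the mutual information between $x$ and the state after step $k$. By data processing, $I_k$ is at most the mutual information between $x$ and the midpoint $Y$ of that step. This in turn is at most $\E\KL(\mathrm{Law}(Y\mid x)\|\nu)$. For $\pi$ supported on $S$, we have $\KL(\pi\|\nu)\le\KL(\pi\|\mu)+\log(1/a)$. Entropy decay therefore gives $I_1\le H$ and
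\[ I_k\le e^{-2\alpha h_{j(k)}}\big(I_{k-1}+\log(1/a)\big). \]
Hence $I_n\le w_1H+\log(1/a)\sum_kw_k\le2\Gamma^{-2}$. Pinsker's inequality completes the proof.
\end{proof}

\section{Analysis of the Sampler}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider three Markov chains $(x_k)$ started from $\mu$, each following the schedule of the sampler. They use the kernels $\hat Q_j$, $\tilde Q_j$ and $Q_j$ respectively. Denote their path laws by $\hat\P$, $\tilde\P$ and $\P$.

If $A\asymp_\rho B$ and $\rho\le1$, then $\KL(A\|B)\le\rho(e^\rho-1)\le2\rho^2$. By the chain rule,
\[ \KL(\tilde\P\|\P)\le18\sum_jn_j\rho_j^2=18\sum_jG_j^{-3}, \]
so $\TV(\tilde\P,\P)\le4\Gamma^{-3/2}$.

Let $t_k$ be the total variation distance between the $k$th kernels of $\hat\P$ and $\tilde\P$, evaluated at $x_{k-1}$. Couple these two chains maximally at each step. Along the path of $\tilde\P$, either $\sum_kt_k>1$, or any first disagreement occurs while the running sum is at most $1$. This gives
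\[ \TV(\hat\P,\tilde\P)\le2\,\E_{\tilde\P}\min\Big\{1,\sum_kt_k\Big\}\le2\TV(\tilde\P,\P)+2\sum_jn_j\xi_j . \]
The last step uses that every $x_k$ has law $\mu$ under $\P$. By \eqref{eq:p1} and \eqref{eq:p3}, $\sum_jn_j\xi_j\le C\epsilon\Gamma^{-4}$.

Let $\hat{\mathsf T}$ be the kernel of the sampler and $\mathsf T$ that of the idealized chain. Since $\Gamma\ge C/\epsilon$,
\[ \int\TV(\hat{\mathsf T}(x,\cdot),\mathsf T(x,\cdot))\,\mu(dx)\le\TV(\hat\P,\P)\le12\Gamma^{-3/2}+C\epsilon\Gamma^{-4}\le\epsilon/4 . \]
Together with Lemma~\ref{lem:cover}, this gives $\E\,\TV(\hat\mu,\mu)\le\epsilon/2$ in both parts of the theorem. Changing one sample changes $\TV(\hat\mu,\mu)$ by at most $1/M$. In part~1, McDiarmid's inequality therefore gives $\P(\TV(\hat\mu,\mu)>\epsilon)\le e^{-M\epsilon^2/2}\le\tau$.
\end{proof}

\section{Improving the dependence on $\epsilon$ with density values}\label{app:energy}

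\begin{proof}[Proof of Theorem~\ref{thm:energy}]
We use each simulator as a Metropolis proposal. Fix a level $j$, drop the subscript, and put $\theta=\sqrt\zeta$. Given $\omega$ and any path $X=(X_0,\dots,X_n)$ with $X_0\in S$, we can recover the vectors $g^{(k)}$ from \eqref{eq:sim} one at a time by running the simulator. The map from $g$ to the path is triangular with constant Jacobian. So the proposal density $r_\omega(X)\propto e^{-\norm g^2/2}$ can be computed in one run.

From $x\in S$, run the simulator with a fresh seed to obtain $(\omega,X)$. Draw an independent copy $\omega'$ of $\omega$, and let $\bar X$ be the reversed path. If $X_n\in S$, move to $X_n$ with probability
\[ \frac12\min\Big\{1,\ \frac{\mu(X_n)\,r_{\omega'}(\bar X)}{\mu(X_0)\,r_\omega(X)}\Big\}. \]
Otherwise stay at $x$. Call this kernel $R_j$.

Let $F$ be the law of $(X,\omega,\omega')$ when $x\sim\mu$, restricted to $X_n\in S$. Let $F^*$ be its image under $(X,\omega,\omega')\mapsto(\bar X,\omega',\omega)$. The accepted proposals have measure $\frac12\min(F,F^*)$. Define $F_0$ like $F$, but with a true Langevin path independent of $\omega,\omega'$. By reversibility, $F_0^*=F_0$. Lemma~\ref{lem:girsanov} and Proposition~\ref{prop:accurate} show that $(\frac12F_0-F)_+$ has mass at most $4\zeta$. Hence $(\frac12F_0-\min(F,F^*))_+$ has mass at most $8\zeta$.

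Let $\Psi$ and $\Psi_0$ be the marginals of $\min(F,F^*)$ and $F_0$ on the two endpoints. Let $\Lambda=\mu(dx)Q(x,dx')$. All three measures are symmetric. By \eqref{eq:Q}, the midpoints with $u\ge\theta$ contribute at most $\Psi_0/\theta$ to $\Lambda$. The other midpoints contribute mass at most $\theta/a$. Therefore $(\frac\theta2\Lambda-\Psi)_+$ has mass at most $9\zeta/a$.

The symmetric measure $\frac12\max(\Psi,\frac\theta2\Lambda)$ has marginals at most $\mu$. Adding mass on the diagonal turns it into $\mu(dx)\bar R_j(x,dx')$ for a $\mu$-reversible kernel $\bar R_j$. By construction,
\[ \int\TV(R_j(x,\cdot),\bar R_j(x,\cdot))\,\mu(dx)\le\frac{9\zeta_j}a,\qquad \bar R_j=\frac{\sqrt{\zeta_j}}4Q_j+\Big(1-\frac{\sqrt{\zeta_j}}4\Big)R'_j, \]
where $R'_j$ is a Markov kernel that preserves $\mu$.

The new sampler applies $R_j$ a total of $m_j=\lceil8n_j/\sqrt{\zeta_j}\rceil$ times, for $j=J,\dots,0$. The cost bound of Appendix~\ref{app:sampler} still holds. Since the $\bar R_j$ preserve $\mu$, replacing every $R_j$ by $\bar R_j$ changes the expected error by at most $\sum_j9m_j\zeta_j/a\le C\epsilon\Gamma^{-4}$. Implement $\bar R_j$ by an independent coin that chooses between $Q_j$ and $R'_j$. By the Chernoff bound, each $Q_j$ is chosen at least $n_j$ times, except with total probability $\sum_je^{-n_j/4}\le\epsilon/8$. Condition on the coins, and apply Lemma~\ref{lem:cover} and convexity of total variation. This gives $\E\,\TV(\hat\mu,\mu)\le\epsilon/2$. McDiarmid's inequality finishes the proof as before.
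\end{proof}

\section{Lower Bound on the Number of Samples}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $S$ be the set of Remark~\ref{rem:example}, and let $\gamma$ be the density of $N(0,I_d)$. Fix a smooth odd function $\psi:\R\to[-1,1]$ with $\psi(t)=1$ for $t\ge1$. Let $z:\{\pm1\}^k\to\{\pm1\}$ be odd in its first coordinate, and extend it multilinearly to $[-1,1]^k$. This extension and its first and second partial derivatives are bounded by $1$ in absolute value. Define
\[ \nu_z(x)=\big(1+8\epsilon\,z(\psi(kx_1),\dots,\psi(kx_k))\big)\gamma(x). \]
By oddness, $\nu_z$ is a probability density and $\nu_z(S)=\gamma(S)\ge1/5$. The first factor lies in $[1/2,3/2]$. The Holley--Stroock perturbation principle \citep{bgl} therefore gives log-Sobolev constant at most $3$. The Hessian of the logarithm of that factor is supported on a $k\times k$ block, with entries of size at most $C\epsilon k^2$. So $\nabla\log\nu_z$ is $(1+C\epsilon k^3)$-Lipschitz, and this constant is at most $\kappa/3$ when $c$ is small. Thus $\mu_z=\nu_z(\cdot\mid S)$ satisfies Assumption~\ref{ass}.

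On $S$, the score is $-x$ for every $z$. The component of $S$ with sign pattern $\sigma$ has mass $2^{-k}(1+8\epsilon z(\sigma))$. Pair the components that differ only in the first sign. Choose $z$ uniformly, which amounts to one independent sign for each of the $2^{k-1}$ pairs. The total mass of a pair does not depend on $z$. So, given the samples, the signs of the unvisited pairs remain uniform, and there are at least $2^{k-2}$ such pairs. On each component of an unvisited pair, any estimate of its mass has expected absolute error at least $8\epsilon2^{-k}$. Hence, on average over $z$,
\[ \E\,\TV(\hat\mu,\mu_z)\ge\tfrac12\cdot2^{k-1}\cdot8\epsilon2^{-k}=2\epsilon . \qedhere \]
\end{proof}

\end{document}
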